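# How Far from Small to Large? Sharp Worst-Case Limits of Finite-Precision Graph Convolutional Networks for Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gao, Jasin and Wang (2025) train a graph convolutional network (GCN) on small assortment problems and deploy it on large ones. They prove that one network can be optimal at all sizes when there is a single logit customer type and no constraint. We determine how far this guarantee extends, in the worst case, to mixtures of logit models. Networks have finite precision and are measured by their *capacity*, the product of depth, width and precision. Instances are written with $b$-bit numbers and have distinct type shares and no duplicate products.

Without constraints and with at most three types, one GCN of capacity polynomial in $b$ earns a $1-\varepsilon$ fraction of the optimum on all such instances, for any fixed $\varepsilon>0$. With four types, the supremum of the attainable ratios is exactly $(12+2\sqrt2)/17\approx87.2\%$. Exceeding it by a constant requires capacity linear in the number of products, even with the local search of Li et al. Under a cardinality constraint, near-optimality ends at two types, and the ratio for three types is exactly $2/3$. For any larger fixed number of types, we find the exponent with which the capacity needed for near-optimality grows in the utility range. The lower bounds use no complexity assumption. The upper bounds concern the existence of networks, not their training.

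## 1 Introduction

A seller who solves many assortment problems would like to train one network and use it on catalogs of every size. Li et al. (2025) propose a GCN for this purpose. Products exchange messages with customer types and constraints, each product receives an index, and an inference policy turns the indices into an assortment. Because weights are shared, the network need not grow with the catalog.

Two theoretical results support their proposal. First, any finite set of suitably asymmetric instances can be fitted by some GCN, with no bound on its size. Second, for the unconstrained multinomial logit (MNL) model, one two-layer GCN gives an optimal index policy at every size. Li et al. conjecture that more general problems also have patterns that a GCN can carry from small instances to large ones. We examine the worst-case form of this conjecture for the mixed MNL (MMNL) model through three questions:

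1. *For how many customer types can one small GCN be near-optimal at all sizes?*
2. *Where this first fails, what fraction of the optimal revenue can still be guaranteed?*
3. *How large must the network be to restore near-optimality?*

For the first question, the answer is three types without constraints and two types under a cardinality constraint. Here “small” means that the capacity is polynomial in the word length $b$ of the input numbers. Throughout, networks have finite precision, and instances have distinct type shares and no duplicate products.

For the second question, we prove matching upper and lower bounds. With one more type, a small network can approach the ratio $\rho^*$ in Table 1. Any constant improvement requires capacity $\Omega(N)$ on instances with $N$ products and $b=O(\log N)$. Up to logarithmic factors, that is enough capacity to copy the whole instance into every node. The lower bound holds for all three inference policies of Li et al., however the network is trained.

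For the third question, the relevant parameter is an upper bound $U$ on the log-attractions. For a fixed number $K$ of types and a small fixed revenue loss, we determine the necessary capacity up to factors polynomial in $b$.

**Table 1.** Worst-case limits of finite-precision GCNs.

| Problem | Largest $K$ for which a small GCN is near-optimal | Best ratio of a small GCN with $K_0+1$ types | Capacity for near-optimality, $K>K_0$ |
|---|---|---|---|
| Unconstrained | $K_0=3$ | $\rho^*=(12+2\sqrt2)/17$ | $U^{K-3}$ |
| Cardinality constraint | $K_0=2$ | $\rho^*=2/3$ | $U^{K-2}$ |

After a review of related work, Sections 2 and 3 define the problem and the networks. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the appendix.

### 1.1 Literature Review

We draw on three lines of work.

**Assortment optimization.** Revenue-ordered assortments are optimal under the unconstrained MNL model (Talluri and van Ryzin 2004), while two types already make the problem NP-hard (Rusmevichientong et al. 2014). For fixed $K$, Désir et al. (2022) give a fully polynomial approximation scheme, also under a capacity constraint. The threshold in Table 1 is therefore not a threshold in running time. Our upper bounds borrow geometric guessing from that scheme and rounding into classes from knapsack algorithms (Ibarra and Kim 1975). The new step is to locate most scales adaptively instead of enumerating them. Our hard instances use price levels with inversely proportional shares, as do those of Aouad et al. (2018) and Berbeglia and Joret (2020).

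**Expressiveness and size generalization.** The closest work is Li et al. (2025), whose representation theorem follows Chen et al. (2023). Yehudai et al. (2021) show that a network can fit small graphs and fail on large ones. Le and Weber (2026) study the transfer of optimal values between bounded-degree graphs. These works do not bound the revenue ratio attainable by a network of given size.

**Communication lower bounds.** Loukas (2020) introduced capacity lower bounds for finite-precision message passing, and Cui et al. (2026) obtain such bounds for simulating the Weisfeiler–Lehman test. We use the same principle, together with the classical fooling set for set disjointness (Kushilevitz and Nisan 1997). Combining disjointness with a random family, as in our Theorem 4, follows Nisan (2002). Immorlica et al. (2017) prove communication bounds for a different assortment model, in which buyers have combinatorial valuations with exponentially long descriptions. We are not aware of earlier bounds of this kind for the MMNL model.

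## 2 Model

There are $K$ customer types with positive shares $\alpha_k$ that sum to one. Product $j\in[N]$ has a price $r_j>0$ and an attraction $v_{kj}>0$ for type $k$, whose logarithm is the deterministic utility. An assortment $S\subseteq[N]$ earns

$$
R(S)=\sum_{k=1}^K\alpha_kR_k(S),\qquad 
R_k(S)=\frac{\sum_{j\in S}r_jv_{kj}}{1+V_k(S)},\qquad 
V_k(S)=\sum_{j\in S}v_{kj}.
$$

In the *unconstrained problem*, every assortment is feasible. In the *cardinality problem*, we require $|S|\le C$ for a given integer $C\ge1$. We write $\mathrm{OPT}$ for the optimal revenue, and take $K_0$ and $\rho^*$ from the corresponding row of Table 1. Results apply to both problems unless stated otherwise.

The *profile* of product $j$ is $(r_j,v_{1j},\dots,v_{Kj})$.

**Definition 1 (format).** For an integer $b\ge2$, a *$b$-bit format* is a set $\mathbb A$ of at most $2^b$ positive reals. It has *range* $U\ge1$ if $\max\mathbb A\le2^U$. The class $\mathcal I(K,\mathbb A)$ consists of all $K$-type instances, with any number of products, whose parameters lie in $\mathbb A$, whose shares are distinct, and whose profiles are distinct.

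One round of color refinement separates all nodes of such an instance. It is thus *unfoldable* in the sense of Li et al., so our lower bounds do not come from symmetry.

## 3 GCN-Based Policies

### 3.1 The Network and Its Capacity

We use the graph and the network family that Li et al. analyze. Customer node $k$ has feature $\alpha_k$, product node $j$ has feature $r_j$, and the edge between them has feature $v_{kj}$. The cardinality problem has one additional node, with feature $C$, joined to every product by an edge with feature 1. We call the customer nodes and the constraint node *hubs*.

A GCN of depth $L$ and width $d$ starts from the node features $Y^0_u$ and the edge features $Z_{uu'}$, and computes

$$
Y_u^l=g^{(l)}\Big(Y_u^{l-1},\ \sum_{u'\sim u}f^{(l)}\big(Z_{uu'},Y_{u'}^{l-1}\big)\Big)\in\mathbb R^d,\qquad l=1,\dots,L. \tag{1}
$$

The functions $f^{(l)}$ and $g^{(l)}$ are arbitrary continuous maps into $\mathbb R^d$, and may depend on the kinds of nodes involved. Product $j$ receives the index $p_j=\sigma(f_{\rm out}(Y_j^L))$, where $f_{\rm out}$ is continuous and $\sigma$ is the sigmoid.

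**Definition 2 (capacity).** A GCN has *precision* $w$ on a class of instances if, on that class, all coordinates of its hidden vectors, its messages, and the partial sums in (1) are $w$-bit fixed-point numbers. Its *capacity* is $Ldw$.

Our lower bounds use this restriction only for the sums that enter the hubs. Computation inside a node is unrestricted. The softmax aggregate in the experiments of Li et al. is a quotient of two sums, so it is a case of (1) with twice the width.

### 3.2 Inference Policies

Li et al. propose three policies.

- The **GI** policy returns the best feasible set among the empty set and the sets $\{j:p_j\ge\tau\}$, $\tau\in\mathbb R$.
- The **GILS** policy starts from the GI assortment. It makes the best feasible addition if this raises revenue by at least $0.1\%$. Otherwise it makes the best deletion or swap, subject to the same test, and stops if there is none. Removed products do not return.
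- The **GIP** policy maximizes $\sum_{j\in S}p_j$ over feasible $S$.

Ties between products or moves are broken in a fixed order. A policy *guarantees* $\rho$ on a class if it earns at least $\rho\cdot\mathrm{OPT}$ on every instance of the class.

## 4 Theoretical Limits

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\varepsilon$, and on $K$ when $K$ is fixed.

### 4.1 Size Generalization

**Theorem 1 (near-optimality at all sizes).** *Fix $K$ and $\varepsilon>0$. For every $b$-bit format $\mathbb A$ of range $U$, there is a GCN of depth $O(b)$ and capacity*

$$O\big(b^{K^2+2K+2}\,U^{\max\{K-K_0,\,0\}}\big)$$

*whose GI policy guarantees $1-\varepsilon$ on $\mathcal I(K,\mathbb A)$.*

For $K\le K_0$, the bound does not depend on the spread of prices or attractions. The reason is as follows. A short histogram of the catalog suffices once the network knows, for each type, the scale of attractions that matters. The type paying the least needs no product priced below its average payment, which fixes its scale. Without constraints, every product that helps the type paying the most can be offered at no loss, which fixes a second scale. An exchange argument finds one more.

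### 4.2 The Exact Ratio beyond the Threshold

**Theorem 2 (exact ratio).** *Let $K=K_0+1$ and fix $\varepsilon>0$.*

*(a) For every $b$-bit format $\mathbb A$, there is a GCN of capacity $O(b^{26})$ whose GI policy guarantees $\rho^*-\varepsilon$ on $\mathcal I(K,\mathbb A)$.*

*(b) For every sufficiently large $n$, there is a format $\mathbb A$ with $b=O(\log n)$ and range $O(n)$ that has the following property. If the GI, GILS or GIP policy of a GCN guarantees $\rho^*+\varepsilon$ on the instances of $\mathcal I(K,\mathbb A)$ with at most $2n+1$ products, then its capacity is at least $n/15$.*

On these formats, raising the capacity from polylogarithmic to $o(n)$ does not improve the limiting ratio. Capacity $O(nb^3)$ gives exact optimality (Appendix A.1), so part (b) is tight up to logarithmic factors. In particular, no GCN of fixed depth and width and precision $o(N)$ guarantees $\rho^*+\varepsilon$ on all these instances.

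### 4.3 Impact of the Utility Range

The exponent of $U$ in Theorem 1 cannot be lowered.

**Theorem 3 (exact exponent).** *Fix $K>K_0$ and $0<\varepsilon\le1/(3K)$. For every sufficiently large $U$, there is a format $\mathbb A$ of range $U$ with $b=O(\log U)$ such that guaranteeing $1-\varepsilon$ on $\mathcal I(K,\mathbb A)$ with any of the three policies requires capacity $\Omega(U^{K-K_0})$.*

For fixed $K$, Theorem 1 shows that hard instances must have a large range. A logarithmic number of types removes this need.

**Theorem 4 (bounded range).** *Consider the unconstrained problem and fix $\varepsilon>0$. For every sufficiently large $n$, there are $K=O(\log n)$ and a format $\mathbb A$ of range $O(1)$ with $b=O(\log\log n)$ that have the following property. Guaranteeing $\rho^*+\varepsilon$ with any of the three policies on the instances of $\mathcal I(K,\mathbb A)$ with at most $2n+1$ products requires capacity $\Omega(n/\log n)$.*

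## 5 Concluding Remarks

For small finite-precision networks, the all-sizes guarantee of Li et al. extends in approximate form to three customer types without constraints, and no further. The obstacle is that all information passed between products goes through a few hubs. A centralized algorithm solves our hard instances almost optimally by intersecting two lists.

The results have several limitations. They are worst-case statements about deterministic networks, so they are compatible with good performance on a given distribution. The price ratio in the hard instances is a constant that grows as one approaches the threshold. The networks in our upper bounds have node functions defined by interpolation, and we bound neither their internal size nor the effort needed to learn them. The exact ratios for $K>K_0+1$, and upper bounds under general linear constraints, remain open.

## References

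Aouad A, Farias V, Levi R, Segev D (2018) The approximability of assortment optimization under ranking preferences. *Operations Research* 66(6):1661–1669.

Berbeglia G, Joret G (2020) Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica* 82(4):681–720.

Chen Z, Liu J, Wang X, Lu J, Yin W (2023) On representing mixed-integer linear programs by graph neural networks. *ICLR*.

Cui G, Guo Y, Wei Z, Su HH (2026) How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? arXiv:2410.01308.

Désir A, Goyal V, Zhang J (2022) Capacitated assortment optimization: Hardness and approximation. *Operations Research* 70(2):893–904.

Ibarra OH, Kim CE (1975) Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22(4):463–468.

Immorlica N, Lucier B, Mao J, Syrgkanis V, Tzamos C (2017) Combinatorial assortment optimization. arXiv:1711.02601.

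Kushilevitz E, Nisan N (1997) *Communication Complexity*. Cambridge University Press.

Le T, Weber M (2026) On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069.

Li G, Gao P, Jasin S, Wang Z (2025) From small to large: A graph convolutional network approach for solving assortment optimization problems. arXiv:2507.10834.

Loukas A (2020) What graph neural networks cannot learn: Depth vs width. *ICLR*.

Nisan N (2002) The communication complexity of approximate set packing and covering. *ICALP*.

Rusmevichientong P, Shmoys D, Tong C, Topaloglu H (2014) Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* 23(11):2023–2039.

Talluri K, van Ryzin G (2004) Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50(1):15–33.

Yehudai G, Fetaya E, Meirom E, Chechik G, Maron H (2021) From local structures to size generalization in graph neural networks. *ICML*.

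Zaheer M, Kottur S, Ravanbakhsh S, Póczos B, Salakhutdinov R, Smola A (2017) Deep sets. *NeurIPS*.

# Appendix

## A Construction of the Network

Fix $K$ and a $b$-bit format $\mathbb A$ of range $U$. Let $\mathcal Z=\mathbb A^{K+1}$ and $\bar N=2^{(K+1)b}$. We identify products with their profiles, so the catalog is a subset of $\mathcal Z$ and $N\le|\mathcal Z|\le\bar N$.

### A.1 Counting Procedures

A *counting procedure* knows the shares, with types numbered by increasing share, and knows $C$. In each round it chooses subsets of $\mathcal Z$, based on earlier answers, and learns how many products lie in each. Each subset counts as one query. Finally it names a subset of $\mathcal Z$, whose products form its output.

**Lemma 1.** *Suppose a counting procedure uses at most $\tau$ rounds and $Q\ge1$ queries, and always outputs a feasible assortment. Then some GCN of depth $2\tau+1$, width $O(Q)$ and precision $O(b)$ has a GI policy that earns at least as much on every instance of $\mathcal I(K,\mathbb A)$.*

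*Proof.* We start with the power-sum encoding of Zaheer et al. (2017). Number the pairs in $\mathbb A^2$ by positive integers up to $2^{2b}$. In layer 1, customer $k$ sends $(e,e^2,\dots,e^K)$ to product $j$, where $e$ is the number of $(\alpha_k,v_{kj})$. The first $K$ power sums determine a multiset of $K$ numbers. Since the shares are distinct, each product learns the shares and its own profile. The constraint node sends an integer code of $C$ in a separate coordinate and is silent afterwards. Each product stores all this in $O(K)$ integers.

Each round takes two further layers. In the first, every product sends the indicator vector of the queried sets that contain it, and the customer nodes store the sum. In the second, the customer nodes send the sum back, and every product divides what it receives by $K$ and stores the answers. All products hold the same answers and therefore generate the same next queries. At the end, $f_{\rm out}$ is 1 on the output and 0 elsewhere, so the output is a GI candidate.

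All stored and transmitted numbers are $O(b)$-bit integers. Each function has been specified at finitely many points, so it has a continuous extension. ∎

We repeatedly use *bisection*. Given a linearly ordered subset of $\mathcal Z$, it takes $O(b)$ rounds of one query to find the $i$-th product in that subset, or to find that there is none. We can thus find a product that maximizes any given function of the profile, or select a prescribed number of products. For instances with at most $N$ products, $N$ parallel bisections list the entire catalog. Lemma 1 then gives exact optimality with capacity $O(Nb^3)$.

### A.2 Targets, Scales and Colors

Fix $\delta\in(0,1/10]$ and put $\gamma=1+\delta$, so that $\gamma^5\le2$. Let $\mu_k=\max_jR_k(\{j\})$. Then $\alpha_k\mu_k\le\mathrm{OPT}$ and $R_k(S)\le\bar N\mu_k$ for all $S$. Define

$$\Theta_k=\{0\}\cup\{\gamma^i:i\in\mathbb Z,\ \delta\mu_k\le\gamma^i\le\bar N\mu_k\}.$$

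For $0\le x\le\bar N\mu_k$, let $\lfloor x\rfloor_k$ be the largest element of $\Theta_k$ that does not exceed $x$. If it is positive, it is the largest power of $\gamma$ not exceeding $x$. In all cases,

$$\lfloor x\rfloor_k\ge x/\gamma-\delta\mu_k. \tag{2}$$

Vectors are rounded coordinatewise.

A *target* is a vector $\theta\in\prod_k\Theta_k$, and type $k$ is *active* if $\theta_k>0$. For a given target, put

$$a_{kj}=v_{kj}(r_j-\theta_k),\qquad P_k(S)=\sum_{j\in S}a_{kj}^+,\qquad D_k(S)=\theta_k+\sum_{j\in S}a_{kj}^-,$$

where $a^\pm=\max\{\pm a,0\}$. These definitions make sense for every $S\subseteq\mathcal Z$, and

$$P_k(S)-D_k(S)=(R_k(S)-\theta_k)(1+V_k(S)),\qquad D_k(S)\le\theta_k(1+V_k(S)). \tag{3}$$

We say that $S$ *meets* $\theta$ if $R_k(S)\ge\theta_k$ for all $k$, or equivalently $D_k(S)\le P_k(S)$ for all $k$. We say that $S$ *fits* an active type $k$ at *scale* $s>0$ with *slack* $\lambda\ge1$ if

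$$D_k(S)\le\lambda s\qquad\text{and}\qquad P_k(S)\ge s/\lambda.$$

At scale $s$, the *color* of product $j$ for type $k$ is:

- *small*, if $|a_{kj}|<\delta s/(4\bar N)$;
- *large positive*, if $a_{kj}>2s$, or *large negative*, if $a_{kj}<-2s$;
- otherwise, the sign of $a_{kj}$ together with $\lfloor\log_\gamma(|a_{kj}|/s)\rfloor$.

There are $O(b)$ colors. Once scales are fixed for several types, a *class* consists of the profiles that have the same color for each of those types.

**Lemma 2.** *Let $S\subseteq\mathcal Z$ fit type $k$ at scale $s$ with slack $\lambda$.*

*(i) We have $R_k(S)\ge\theta_k/\lambda^2$.*

*(ii) If $\lambda\le2$ and $S'\subseteq\mathcal Z$ has as many elements of each color as $S$, then $S'$ fits type $k$ at scale $s$ with slack $\gamma^2\lambda$.*

*Proof.* For (i), note that $P_k-D_k\ge-(1-\lambda^{-2})D_k$ and apply (3).

For (ii), $D_k(S)\le2s$ rules out large negative elements. Hence $D_k(S')\le\gamma D_k(S)+\delta s/4\le\gamma^2\lambda s$. If there is a large positive element, then $P_k(S')>2s$. Otherwise,

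$$P_k(S')\ge\frac{P_k(S)-\delta s/4}{\gamma}\ge\frac{(1-\delta/2)s}{\gamma\lambda}\ge\frac{s}{\gamma^2\lambda}.\qquad∎$$

### A.3 The Procedure

**Algorithm 1** (with an integer parameter $\kappa\ge0$).

1. Find $\mu_1,\dots,\mu_K$.
2. For every target and every order of its active types, choose scales one type at a time, branching over all options. When type $k$ comes up, form the classes defined by the scales of the earlier types. In each class that contains a product, find a *leader*, which is a product maximizing $a_{kj}$. The *listed* options for $s_k$ are:
   - $h\gamma^i$ with $1\le\gamma^i\le\bar N$, where $h=\theta_k$ or $h=a_{kj}>0$ for a leader $j$;
   - if $k$ is among the first $\kappa$ types, also $\theta_k\gamma^i$ with $1\le\gamma^i\le1+\bar N2^U$.
3. For every resulting pair $(\theta,s)$, count the products in each class defined by all active types. Call a vector of class counts *good* if it is realized by a feasible assortment, and also by some subset of $\mathcal Z$ that fits all active types with slack $\gamma^5$.
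4. Among the pairs that have a good vector, choose one with the largest $\alpha\cdot\theta$. Output an assortment with those counts.

Whether a vector is good depends only on the counts already obtained and on $C$. The target $\theta=0$ always has a good vector.

There are $O(b^K)$ targets and $O(b^{K^2}U^\kappa)$ branches per target, and each branch needs $O(b^K)$ queries. Running the bisections of each stage in parallel takes $O(b)$ rounds in total. Lemma 1 therefore gives a GCN of depth $O(b)$ and capacity

$$O\big(b^{K^2+2K+2}U^\kappa\big). \tag{4}$$

Call a target *reached* if, for some order and some listed scales, a feasible assortment fits all active types with slack $\gamma^5$. A reached target has a good vector. By Lemma 2(ii), the output fits its own target with slack $\gamma^7$. Lemma 2(i) and (2) then show that, whenever $\lfloor x\rfloor$ is reached, the output earns at least

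$$\gamma^{-14}\big(\alpha\cdot x/\gamma-K\delta\,\mathrm{OPT}\big). \tag{5}$$

### A.4 Reaching a Target

We use the following observation.

> $(*)$ Let $\Lambda\ge1$, $0<h\le P$ and $D\le\min\{P,\Lambda h\}$. Then some $s=h\gamma^i$ with $1\le\gamma^i\le\Lambda$ satisfies $D\le\gamma s$ and $s\le P$.

To see this, take $i=0$ if $D\le h$, and otherwise take the largest $i$ with $h\gamma^i\le D$.

Now let $k$ be active and $R_k(S)\ge\theta_k$. In each of the following cases, $S$ fits type $k$ at a listed scale with slack $\gamma$, whatever the earlier scales are.

- **(F1)** No product of $S$ is priced below $\theta_k$. Then $D_k(S)=\theta_k$, and we take $s_k=\theta_k$.
- **(F2)** $S$ contains a product that maximizes $a_{kj}$ over the catalog. This maximum $h$ is positive and is the value of a leader. Apply $(*)$ with $\Lambda=\bar N$.
- **(F3)** Type $k$ is among the first $\kappa$ types. By (3), we can apply $(*)$ with $h=\theta_k$ and $\Lambda=1+\bar N2^U$.

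The last type in the order needs no such condition.

**Lemma 3.** *Let $k$ be the last active type. Suppose a feasible $S$ fits all earlier types at listed scales with slack $\gamma^3$, and $R_k(S)\ge\theta_k$. Then $\theta$ is reached.*

*Proof.* Let $j$ maximize $a_{kj}$ over $S$, and let $j'$ be the leader of its class. Then $a_{kj'}\ge a_{kj}>0$. If $j'\in S$, put $S'=S$. Otherwise obtain $S'$ by replacing $j$ with $j'$. The size and the class counts are unchanged, so $S'$ is feasible and, by Lemma 2(ii), fits the earlier types with slack $\gamma^5$. Moreover, $a_{kj'}\le P_k(S')$ and

$$D_k(S')=D_k(S)\le P_k(S)\le P_k(S')\le\bar Na_{kj'}.$$

Apply $(*)$ with $h=a_{kj'}$. ∎

**Lemma 4.** *If a feasible $S$ meets a target $\theta$ with at most $\kappa+K_0$ active types, then $\theta$ is reached.*

*Proof.* The claim is trivial with no active type, and follows from Lemma 3 with one. Otherwise let $k_-$ be an active type with the smallest target. Delete from $S$ all products priced below $\theta_{k_-}$. They have $a_{kj}<0$ for every active $k$, so $S$ still meets $\theta$, and (F1) holds for $k_-$.

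In the unconstrained problem with at least three active types, also choose an active $k_+\ne k_-$ with the largest target, and add a product maximizing $a_{k_+j}$. Its price exceeds every target. Hence $S$ still meets $\theta$, (F1) still holds for $k_-$, and (F2) holds for $k_+$.

Between 1 and $\kappa+1$ active types remain. Put one of them last and the others first, where (F3) applies. Lemma 3 completes the proof. ∎

## B Proof of Theorem 1

Take $\kappa=\max\{K-K_0,0\}$. Let $S^*$ be optimal and put $x_k=R_k(S^*)$. By Lemma 4, $\lfloor x\rfloor$ is reached. For small enough $\delta$, the bound (5) is at least $(1-\varepsilon)\mathrm{OPT}$, and (4) gives the capacity. ∎

## C Proof of Theorem 2(a)

Take $\kappa=0$, so that (4) is $O(b^{26})$. Let $S^*$ be optimal and put $x_k=R_k(S^*)$. By (5), it suffices to find a vector $x'$ such that $\alpha\cdot x'\ge\rho^*\,\mathrm{OPT}$ and $\lfloor x'\rfloor$ is reached.

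In the cardinality problem, set the coordinate with the smallest $\alpha_kx_k$ to zero. This keeps at least $2/3$ of the revenue, and Lemma 4 applies.

Consider now the unconstrained problem with four types. Relabel the types so that $x_1\le\dots\le x_4$, and put $\theta=\lfloor x\rfloor$. If some $\theta_k$ is zero, Lemma 4 allows $x'=x$. Otherwise $0<\theta_1\le\dots\le\theta_4$. Let $j$ maximize $a_{3j}$ over $S^*$, so that $r_j>\theta_3$. Define

$$y=\frac{r_jv_{1j}}{1+V_1(S^*)},\qquad t=\frac{v_{4j}}{1+V_4(S^*)}\in(0,1),\qquad\Delta=(x_4-r_j)^+.$$

We construct three candidates for $x'$.

**Step 1: Removing the cheap products.** Let $x^{(1)}=(y,x_2,x_3,x_4)$. The set $S=\{i\in S^*:r_i\ge\theta_2\}$ contains $j$, so $R_1(S)\ge y$. The removed products have $a_{ki}<0$ for $k\ge2$. Hence $S$ meets $\lfloor x^{(1)}\rfloor$.

If $\lfloor y\rfloor_1=0$, Lemma 4 applies. Otherwise add a product maximizing $a_{4i}$, whose price exceeds every target. Since $\lfloor y\rfloor_1\le\theta_2$, condition (F1) holds for types 1 and 2, and (F2) holds for type 4. Lemma 3, with type 3 last, shows that $\lfloor x^{(1)}\rfloor$ is reached.

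**Step 2: Removing product $j$.** Suppose $\Delta>0$, and let

$$x^{(2)}=\Big(x_1-y,\ 0,\ 0,\ x_4+\frac{\Delta t}{1-t}\Big).$$

The set $S^*\setminus\{j\}$ earns at least $x_1-y$ from type 1. From type 4 it earns exactly $(x_4-tr_j)/(1-t)=x_4^{(2)}$. By Lemma 4, $\lfloor x^{(2)}\rfloor$ is reached.

**Step 3: Adding a leader that resembles $j$.** Let

$$x^{(3)}=\Big(x_1,\ x_2,\ x_3,\ x_4-\frac{\Delta t}{1+t}\Big),\qquad\theta'=\lfloor x^{(3)}\rfloor.$$

Then $S^*$ meets $\theta'$, and Lemma 4 applies if $\theta_4'=0$. Otherwise $\theta'_4\ge\theta_3$, because $x_4^{(3)}\ge\min\{x_4,r_j\}\ge\theta_3$ and $\theta_3$ is a power of $\gamma$. For the rest of this step, $a$, $P$ and $D$ refer to $\theta'$. They are unchanged for types 1, 2 and 3.

Adding a second copy of $j$ to $S^*$ would earn $(x_4+tr_j)/(1+t)\ge\theta_4'$ from type 4. Thus type 4 meets its target both with and without the copy, which gives

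$$D_4(S^*)+a_{4j}^-\le P_4(S^*). \tag{6}$$

Form $S$ from $S^*$ by deleting the products priced below $\theta_1$ and adding a product that maximizes $a_{4i}$. Then $S$ meets $\theta'$, and (6) holds with $S$ in place of $S^*$.

Use the order $4,3,1,2$. By $(*)$ with $h=\max_ia_{4i}$, there is a listed scale $s_4$ with

$$D_4(S)+a_{4j}^-\le\gamma s_4,\qquad s_4\le P_4(S).$$

In particular, $j$ is not large negative for type 4. Let $j'$ be the leader for type 3 in the class of $j$. Then

$$a_{3j'}\ge a_{3j}>0,\qquad a_{4j'}^-\le\gamma a_{4j}^-+\delta s_4.$$

Put $S'=S\cup\{j'\}$. We have $D_4(S')\le(\gamma^2+\delta)s_4\le\gamma^3s_4$ and $P_4(S')\ge s_4$, so $S'$ fits type 4 with slack $\gamma^3$.

Since $r_{j'}>\theta_3$, the set $S'$ still meets the targets of types 1, 2 and 3. Both products added to $S^*$ are priced above $\theta_3$, so

$$D_3(S')\le D_3(S^*)\le P_3(S^*)\le\bar Na_{3j}\le\bar Na_{3j'}.$$

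By $(*)$ with $h=a_{3j'}$, the set $S'$ fits type 3 at a listed scale with slack $\gamma$. Condition (F1) holds for type 1. Lemma 3, with type 2 last, shows that $\theta'$ is reached.

**Step 4: Comparing the losses.** Let $\ell_i=\mathrm{OPT}-\alpha\cdot x^{(i)}$. If $\Delta=0$, then $\ell_3=0$ and we are done. Otherwise,

$$\ell_1=\alpha_1(x_1-y),\qquad
\ell_2=\alpha_1y+\alpha_2x_2+\alpha_3x_3-\frac{\alpha_4\Delta t}{1-t},\qquad
\ell_3=\frac{\alpha_4\Delta t}{1+t}.$$

Using $x_4\ge\Delta$ and then the Cauchy–Schwarz inequality, we obtain

$$\mathrm{OPT}\ge\ell_1+\ell_2+\frac{\alpha_4\Delta}{1-t}
=\ell_1+\ell_2+\Big(\frac1t+\frac2{1-t}\Big)\ell_3
\ge\ell_1+\ell_2+(3+2\sqrt2)\,\ell_3.$$

Hence some $\ell_i$ is at most $\mathrm{OPT}/(5+2\sqrt2)$. Finally, $1-1/(5+2\sqrt2)=(12+2\sqrt2)/17$. ∎

## D Proofs of Theorems 2(b), 3 and 4

### D.1 The Hard Instances

Call a set of words $\mathcal W\subseteq[q]^m$ *$\varphi$-separated* if, for every ordered pair of distinct words $x,y\in\mathcal W$, at least $\varphi m$ coordinates satisfy $x_i>y_i$. Fix such a set with $|\mathcal W|=2n$. Let $H$ be a large constant and put $\zeta=1/((2n+1)H^3)$.

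For $n$-element sets $X,Y\subseteq\mathcal W$, the instance $I(X,Y)$ has a product $A_x$ for each $x\in X$, a product $B_y$ for each $y\in Y$, and one product $T$. The attractions are as follows.

| Type | Weight | $A_x$ (price $1$) | $B_y$ (price $H$) | $T$ (price $H^2$) |
|---|---|---|---|---|
| low | $1$ | $H$ | $\zeta$ | $\zeta$ |
| middle $i\in[m]$ | $\beta/(mH)$ | $H^{2x_i-1}$ | $H^{2y_i}$ | $\zeta$ |
| high | $\beta^2/H^2$ | $\zeta$ | $\sqrt2$ | $1$ |

- For the unconstrained problem, take $\beta=2+\sqrt2$ and $F^*=1+2\beta$.
- For the cardinality problem, delete $T$ and the high type, and take $C=2$, $\beta=2$ and $F^*=3$.

In both cases, $K=m+K_0-1$ and $\rho^*=1-1/F^*$.

To obtain the shares, multiply the weights by factors in $[1,1+1/H]$ that make them distinct, and normalize. The shares do not depend on $X$ or $Y$. All instances $I(X,Y)$ then lie in $\mathcal I(K,\mathbb A)$ for one format with $O(K+q)$ elements and range $2q\log_2H$.

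Let $F(S)$ be the sum of the $R_k(S)$ with the weights in the table. Up to a factor in $[1,1+1/H]$, the revenue $R(S)$ is proportional to $F(S)$. Call $S$ *matched* if it contains exactly one $A$-product and exactly one $B$-product, and they carry the same word. In Appendices D.1 and D.2, the constants in $O(\cdot)$ are absolute.

**Lemma 5.** *For sufficiently large $H$, every nonempty feasible $S$ has $1/2\le F(S)\le9$. If $X\cap Y\ne\emptyset$, then every feasible unmatched $S$ satisfies*

$$\frac{R(S)}{\mathrm{OPT}}\le1-\frac{\min\{1,\varphi\beta\}}{F^*}+O(1/H). \tag{7}$$

*Proof.* Let $\nu$ be the number of $B$-products in $S$. Let $\chi=1$ if $S$ contains an $A$-product, and $\chi=0$ otherwise. Let $\pi_i$ be the probability that middle type $i$ buys a $B$-product. Products with attraction $\zeta$ contribute at most $1/H$ in total to any $R_k$. In the unconstrained problem, this gives

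$$F(S)\le\chi+\frac\beta m\sum_{i=1}^m\pi_i+\frac{\beta^2}{2+\sqrt2\,\nu}+O(1/H). \tag{8}$$

The third term equals $2\beta-1$, $\beta$ and $\beta-1$ for $\nu=0,1,2$, respectively. Hence $F(S)\le2\beta+O(1/H)=F^*-1+O(1/H)$ if $\nu=0$, if $\nu\ge2$, or if $\nu=1$ and $\chi=0$.

Any other unmatched $S$ contains a single $B_y$ and some $A_x$ with $x\ne y$. Whenever $x_i>y_i$, we have $\pi_i\le1/H$. Thus $F(S)\le F^*-\varphi\beta+O(1/H)$.

In the cardinality problem, (8) holds without its third term. If $\nu=0$ or $\chi=0$, then $F(S)\le2+O(1/H)$. Any other feasible unmatched set is $\{A_x,B_y\}$ with $x\ne y$, and has $F(S)\le3-\varphi\beta+O(1/H)$.

Now let $x\in X\cap Y$, and offer $A_x$, $B_x$ and, if present, $T$. The low type contributes at least $1-1/H$ to $F$. The middle types together contribute at least $\beta(1-3/H)$. The high type, if present, contributes at least $\beta^2/(\beta+\zeta)$. The total is at least $F^*-O(1/H)$, which proves (7).

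The same upper estimates give $F(S)\le F^*+O(1/H)\le9$ for every feasible $S$. For the lower estimate, the low type contributes at least $1/2$ if $\chi=1$. The middle types do so if $\chi=0$ and $\nu\ge1$, and the high type does so if $S=\{T\}$. ∎

### D.2 The Capacity Needed to Find a Match

**Lemma 6.** *Let $H$ and $n$ exceed absolute constants. Suppose that one of the three policies of a GCN returns a matched assortment on every $I(X,Y)$ with $X\cap Y\ne\emptyset$. Then its capacity on the family of all $I(X,Y)$ is at least $n/(3(K+1))$.*

*Proof.* Alice knows $X$ and Bob knows $Y$. We construct a deterministic protocol that decides whether the two sets intersect.

**Step 1: Simulating the network.** Alice simulates the $A$-products, Bob simulates the other products, and both simulate the at most $K+1$ hubs. In each layer, they exchange their partial sums for every hub. After at most $2(K+1)Ldw$ bits, each player knows the indices of their own products.

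Alice lists the $A$-products by decreasing index, and Bob does the same for the $B$-products, with ties in the fixed order. The GI output meets each list in an initial segment. So does the GIP output, which consists of all products in the unconstrained problem and of two products with the largest indices in the cardinality problem.

**Step 2: Simulating the policy.** Each local-search move from a nonempty assortment multiplies the revenue by at least $1.001$. By Lemma 5, the number of moves from any start is therefore at most an absolute constant $t_0$. A move removes at most one product. Thus, if GILS ends at a matched assortment, it started with at most $t_0+1$ products from each list.

The players exchange the first $t_0+1$ words of their lists. They consider every feasible start that consists of an initial segment of each shortened list, with or without $T$. There are at most $2(t_0+2)^2$ such starts, and the players run the local search from each.

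During the search, both players know the current assortment and the products removed so far. For each move, each player names their best addition and their best swap that brings in one of their own products. Both can evaluate these candidates and all deletions, so both learn the next move. This step uses $O(\log n)$ bits in total.

The players answer “intersecting” exactly when some start, or some assortment visited, is matched. This never happens if $X\cap Y=\emptyset$. By hypothesis, it always happens otherwise.

**Step 3: Counting transcripts.** Consider the disjoint inputs $(X,\mathcal W\setminus X)$. Suppose two of them, with $X\ne X'$, had the same transcript. Then $(X,\mathcal W\setminus X')$ would have that transcript too, although these two sets intersect. Hence there are at least $\binom{2n}{n}\ge2^n$ transcripts, and

$$2(K+1)Ldw+O(\log n)\ge n.$$

The claim follows for large $n$. ∎

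### D.3 Choosing the Words

In each proof below, we take $H$ large enough that the right side of (7) is below the assumed guarantee. This choice depends only on $\varepsilon$ and, in Theorem 3, on $K$. The policy must then return a matched assortment whenever $X\cap Y\ne\emptyset$, so Lemma 6 applies.

*Proof of Theorem 2(b).* Take $m=2$, $q=2n$ and $\mathcal W=\{(i,q+1-i):i\in[q]\}$. This set is $\tfrac12$-separated, and $\beta/2\ge1$. The right side of (7) is therefore $\rho^*+O(1/H)$. The format has $b=O(\log n)$ and range $O(n)$. Since $K\le4$, Lemma 6 gives capacity at least $n/15$. ∎

*Proof of Theorem 3.* Take $m=K-K_0+1$ and $q=\lfloor U/(2\log_2H)\rfloor$. Some coordinate sum is shared by at least $q^{m-1}/m$ words of $[q]^m$. Let $\mathcal W$ consist of these words, discarding one if their number is odd. Of two distinct words with equal sums, each exceeds the other in some coordinate, so $\mathcal W$ is $(1/m)$-separated.

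In both problems, $\min\{1,\beta/m\}/F^*>1/(3K)\ge\varepsilon$. The format has range $U$ and $b=O(\log U)$. Lemma 6 gives capacity $\Omega(q^{m-1})=\Omega(U^{K-K_0})$. ∎

*Proof of Theorem 4.* Take $q=3$ and $m=\lceil900\ln(2n)\rceil$, and draw $2n$ words independently and uniformly. For an ordered pair of draws $x,y$, the number of coordinates with $x_i>y_i$ is binomial with parameters $m$ and $1/3$. By Hoeffding's inequality, it is below $0.3m$ with probability at most $e^{-m/450}\le(2n)^{-2}$. There are fewer than $(2n)^2$ ordered pairs, so a $0.3$-separated set of $2n$ words exists.

Since $0.3(2+\sqrt2)>1$, the right side of (7) is $\rho^*+O(1/H)$. We have $K=m+2=O(\log n)$, and the format has $O(\log n)$ elements and range $6\log_2H=O(1)$. Lemma 6 gives capacity $\Omega(n/\log n)$. ∎
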